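# Attainable Error Bounds for Randomized Primal-Dual Methods When the Distances to a Saddle Point Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilinear saddle point problems with $p$ dual blocks, each accessed through its Euclidean proximal subproblem, when the distances to a saddle point are unknown. Consider an error bound that is nondecreasing in these distances, symmetric in the dual blocks, and satisfies two mild regularity conditions. We determine how many subproblems must be solved to guarantee it, up to logarithmic factors and an additive $O(p\log p)$. The upper bound comes from a new method that adapts its stepsizes and its sampling probabilities. The lower bound holds for all randomized methods when $p\ge2$ and the dimension is large.

It follows that the primal-dual stepsize ratio cannot be learned in the worst case. If the primal and dual distances are bounded either by $(1,K)$ or by $(K,1)$, then not knowing which costs a factor of about $K$. Sampling probabilities, in contrast, can be learned. For dual solutions bounded in a block $\ell_q$ norm with $q<2$, adaptive sampling is polynomially faster than any sampling fixed in advance.

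**Keywords.** Saddle point optimization, randomized block methods, adaptive stepsizes, adaptive sampling, oracle complexity, alternating direction method of multipliers

## 1. Introduction

The subject of this paper is the problem

$$
\min_{x\in X}\ \max_{y\in Y_1\times\dots\times Y_p}\ \Big\{L(x,y):=G(x)+\sum_{i=1}^p\big[\langle A_ix,y_i\rangle-J_i(y_i)\big]\Big\}. \tag{1.1}
$$

Here $G$ and the $J_i$ are proper closed convex functions on Euclidean spaces, with possibly unbounded domains $X$ and $Y_i$. Write $Z=X\times Y_1\times\dots\times Y_p$. After translating and rescaling, we assume that the starting point is the origin and that $\|A_i\|\le1$. A candidate $\hat z\in Z$ is compared with $z\in Z$ through

$$
Q(\hat z,z)=L(\hat x,y)-L(x,\hat y).
$$

A *call* solves one dual subproblem $\min_{y_i}\{J_i(y_i)+\|y_i-u\|^2/(2\sigma)\}$, with $i$, $u$ and $\sigma>0$ chosen by the method. We count calls.

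Problem (1.1) includes convex programs with many constraints, as well as the separable linearly constrained problems treated by the alternating direction method of multipliers (ADMM). Dang and Lan [9] showed that one randomly chosen call per iteration suffices for an $O(1/N)$ rate; see also [6, 20]. On bounded sets their stepsizes use the ratio of the two diameters, and their error bound contains the product of the diameters. On unbounded sets that ratio is unavailable. The product is then replaced by a weighted sum of squared distances, which can be arbitrarily larger.

The same difficulty arises in choosing the penalty parameter of ADMM. Many rules adjust the ratio during the run [1, 5, 11, 15]. Methods that adapt to the operator norm are known [14], but recent work still leaves the ratio to be tuned by hand [22]. This suggests a general question: which error bounds, as functions of the unknown distances, can any method guarantee with $N$ calls?

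We answer this question for bounds that treat the blocks symmetrically. For $z=(x,y)$ put $r=\|x\|$ and $s=s(y)=(\|y_1\|,\dots,\|y_p\|)$. Let $s_{(1)}\ge\dots\ge s_{(p)}$ be the sorted entries of $s$. For an integer $k\ge1$ define

$$
\|s\|_{[k]}=\max_{\min\{k,p\}\le w\le p}\ \frac{s_{(1)}+\dots+s_{(w)}}{\sqrt w}. \tag{1.2}
$$

This norm is nonincreasing in $k$ and lies between $\|s\|_1/\sqrt p$ and $\|s\|_2$. Let $e(r,s)$ be a positive, nondecreasing error bound that is symmetric in $s$ and regular in the sense of Definition 3.1. Let $k(e)$ be the least $k$ such that

$$
\max\{e(r,0),\,e(0,s)\}\ \ge\ \frac{r\,\|s\|_{[k]}}{k}\qquad\text{for all } r,\ s. \tag{1.3}
$$

We prove that guaranteeing $Q(\hat z,z)\le e(r,s)$ takes $p\,k(e)$ calls, up to logarithmic factors and an additive $O(p\log p)$ (Corollary 3.5 and Theorem 4.1). The logarithms involve only $p$ and the range of values of $e$. The lower bound requires $p\ge2$ and large dimension. Under these conditions the characterization has three consequences.

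* **The stepsize ratio cannot be learned.** Suppose that $(r,\|s\|_2)$ at a saddle point is bounded either by $(1,K)$ or by $(K,1)$. Every method then needs about $K$ times as many calls as a method that is told which case holds.
* **Uncertainty along a chain is almost free.** The tuned accuracy can be reached simultaneously, at logarithmic extra cost, for any family of distance bounds that is totally ordered coordinatewise. Corollary 4.3 gives the price for an arbitrary finite family.
* **Sampling probabilities can be learned.** Suppose that $r\le R$ and $\|s\|_q\le S$ with $1\le q\le2$, and put $K=RS/\varepsilon$. The complexity of reaching error $\varepsilon$ is about $p+pK^{2q/(q+2)}+p^{3/2-1/q}K$. Sampling fixed in advance needs about $pK$ calls.

Limits on adaptivity are known in online and stochastic optimization [3, 8, 13], where the losses are adversarial or noisy. Here the problem is fixed and the oracle is exact. The closest complexity results assume known distances. Woodworth and Srebro [19] settled sums of Lipschitz functions, which corresponds to a bound on $\|s\|_\infty$. Carmon, Jambulapati, Jin and Sidford [4] obtained the bound $\tilde O(pK^{2/3}+\sqrt pK)$ for the maximum of suitably smooth functions, which corresponds to $q=1$.

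The algorithm combines several known ideas:

* the hybrid projection-proximal step of Solodov and Svaiter [17];
* randomized coordinate descent with importance sampling [16, 21];
* the reward-doubling scheme of Streeter and McMahan [18];
* a hyperbolic cosine potential [10].

Our way of counting shortened steps is related to width reduction [7] and to the movement bounds in [4, 12]. The lower bound uses random directions with a small tolerance, as in [19], and a random assignment of the links of a chain to blocks, as in [2, 4].

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bound and derives the consequences above. Section 5 concludes.

## 2. A randomized primal-dual method with adaptive stepsizes and sampling

Let $A=[A_1;\dots;A_p]$, $J(y)=\sum_iJ_i(y_i)$ and

$$
T(z)=\big(\partial G(x)+A^Ty\big)\times\big(\partial J(y)-Ax\big).
$$

By the convexity of $G$ and $J$,

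$$
v\in T(\tilde z)\quad\Longrightarrow\quad Q(\tilde z,z)\le\langle v,\tilde z-z\rangle\quad\text{for all }z\in Z. \tag{2.1}
$$

The inner procedure takes a center $\bar z$, a stepsize $\tau>0$ and weights $\omega_i\ge1$. It returns a point $\tilde z$ and a vector $v=(a,b_1,\dots,b_p)\in T(\tilde z)$. Define

$$
\|v\|_*^2=\tau\|a\|^2+\sum_i\frac{\omega_i}{\tau}\|b_i\|^2,\qquad \Lambda=\sum_i\omega_i .
$$

We state the procedure in the rescaled variables $x/\sqrt\tau$ and $y_i\sqrt{\tau/\omega_i}$, keeping the same letters. In these variables $\|A_i\|^2\le\omega_i$, the norm $\|\cdot\|_*$ is the Euclidean norm, and the pairing $\langle v,z\rangle$ is unchanged. Put

$$
x(y)=\operatorname*{argmin}_x\big\{G(x)+\langle Ax,y\rangle+\tfrac12\|x-\bar x\|^2\big\},
$$

$$
P_i(y,\lambda)=\operatorname*{argmin}_u\big\{J_i(u)-\langle A_ix(y),u\rangle+\tfrac12\|u-\bar y_i\|^2+\tfrac\lambda2\|u-y_i\|^2\big\}.
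$$

Evaluating $P_i$ takes one call and at most one proximal step for $G$.

> **Procedure Step$(\bar z,\tau,\omega)$**
>
> 1. Set $y_i=P_i(\bar y,\Lambda)$ for all $i$.
> 2. Repeat $\lceil(p+\Lambda)\log(288\Lambda^2)\rceil$ times: draw $i$ with probability $(1+\omega_i)/(p+\Lambda)$ and replace $y_i$ by $P_i(y,\omega_i)$.
> 3. Set $\tilde y_i=P_i(y,\Lambda)$ for all $i$, and set $\tilde x=x(\tilde y)$. Let $d=\Lambda(y-\tilde y)+A(x(y)-\tilde x)$ and $v=(\bar x-\tilde x,\ \bar y-\tilde y+d)$.
> 4. If $\|d\|\le\|v\|/4$, return $(\tilde z,v)$ in the original variables. Otherwise go to 1.

The outer method takes an integer $k\ge1$, a tolerance $\delta>0$ and a function $R:[\delta,\infty)\to(0,\infty)$ such that

$$
R(\varepsilon)\quad\text{and}\quad S(\varepsilon):=k\varepsilon/R(\varepsilon)\quad\text{are both nondecreasing.} \tag{2.2}
$$

It runs in epochs $j=0,1,\dots$. With $\kappa=\min\{k,p\}$ and $\Gamma=2\log(2p)$, epoch $j$ uses the parameters

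$$
\varepsilon_j=2^j\delta,\quad E_j=576\,\Gamma k\varepsilon_j,\quad \rho_j=24R(\varepsilon_j),\quad \tau_j=\rho_j^2/E_j,\quad B_j=\rho_j/\sqrt\kappa .
$$

It also uses the following potential of $\theta=(\theta_0,\theta_1,\dots,\theta_p)$, where $\theta_0$ is paired with $x$ and $\theta_i$ with $y_i$:

$$
U_j(\theta)=\frac{\tau_j}{2}\|\theta_0\|^2+\frac1{2\tau_j}\sum_{i=1}^p\|\theta_i\|^2+\frac{E_j}{p}\sum_{i=1}^p\Big(\cosh\frac{\|\theta_i\|}{B_j}-1\Big).
$$

> **Algorithm 1**
>
> Set $j=0$, $\theta=0$, $W=0$ and $H=0$. While $H<288\,\Gamma k(j+1)$:
>
> 1. Set $\bar z=\nabla U_j(\theta)$ and $\omega_i=1+\frac{3\kappa}{p}\cosh(\|\theta_i\|/B_j)$.
> 2. Compute $(\tilde z,v)=\mathrm{Step}(\bar z,\tau_j,\omega)$.
> 3. Set $\gamma=\min\{1,\ B_j/\max_i\|b_i\|,\ \sqrt{E_j}/\|v\|_*\}$, where a zero denominator gives $+\infty$.
> 4. Update $\theta\leftarrow\theta-\gamma v$, $\ W\leftarrow W-\gamma\langle v,\tilde z\rangle$ and $H\leftarrow H+\gamma$.
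> 5. If $W\ge E_j$, set $j\leftarrow j+1$, $\theta\leftarrow0$ and $W\leftarrow0$.
>
> Output $\hat z=H^{-1}\sum\gamma\tilde z$, where the sum runs over all iterations of all epochs.

The primal-dual ratio is reset at the start of each epoch. Within an epoch, a block with a large accumulated residual $\theta_i$ gets a longer step and is sampled more often.

## 3. Convergence analysis

We begin with the class of error bounds.

**Definition 3.1.** A *target* is a function $e:\mathbb R_+\times\mathbb R_+^p\to(0,\infty]$ with the following properties:

* it is nondecreasing in each argument;
* it is invariant under permutations of $s$;
* it is finite near the origin;
* it satisfies $e(0,s)=\lim_{r\downarrow0}e(r,s)$.

We write $e(z)=e(\|x\|,s(y))$. We let $k(e)$ be the least integer $k\ge1$ satisfying (1.3), or $\infty$ if there is none.

The first lemma describes the inner procedure.

**Lemma 3.2.** *Procedure Step makes $O((p+\Lambda)\log(2\Lambda))$ calls in expectation. Its output satisfies $v\in T(\tilde z)$ and*

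$$
\langle v,\bar z-\tilde z\rangle\ge\tfrac34\|v\|_*^2. \tag{3.1}
$$

*Proof.* We work in the rescaled variables. The optimality conditions in step 3 are

$$
\bar x-\tilde x\in\partial G(\tilde x)+A^T\tilde y,\qquad Ax(y)+\Lambda(y-\tilde y)+\bar y-\tilde y\in\partial J(\tilde y).
$$

They give $v\in T(\tilde z)$. Since $\bar z-\tilde z=v-(0,d)$, the test in step 4 gives (3.1).

It remains to show that each trial passes the test with probability at least $1/2$. Define

$$
f(y)=-\min_x\big\{G(x)+\langle Ax,y\rangle+\tfrac12\|x-\bar x\|^2\big\},\qquad \psi_i(y_i)=J_i(y_i)+\tfrac12\|y_i-\bar y_i\|^2 .
$$

The function $f$ is convex, with $\nabla f(y)=-Ax(y)$. Proximal maps are nonexpansive, so $f$ is $\Lambda$-smooth, and it is $\omega_i$-smooth in block $i$. The function $\Psi=f+\sum_i\psi_i$ is 1-strongly convex. Let $y^\circ$ be its minimizer and let $\Psi^\circ=\Psi(y^\circ)$.

Step 1 is a proximal gradient step from $\bar y$. After it, $\Psi(y)-\Psi^\circ\le\frac\Lambda2\|\bar y-y^\circ\|^2$.

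In step 2, compare $P_i(y,\omega_i)$ with $y_i+\alpha(y_i^\circ-y_i)$, where $\alpha=1/(1+\omega_i)$. Since $\omega_i\alpha^2=\alpha(1-\alpha)$, the strong convexity of $\psi_i$ cancels the quadratic term. Updating block $i$ therefore decreases $\Psi$ by at least

$$
\frac{\langle\nabla_if(y),y_i-y_i^\circ\rangle+\psi_i(y_i)-\psi_i(y_i^\circ)}{1+\omega_i}.
$$

Averaging over $i$ and using the convexity of $f$, the expected decrease is at least $(\Psi(y)-\Psi^\circ)/(p+\Lambda)$.

Step 3 is another proximal gradient step, so $\frac\Lambda2\|y-\tilde y\|^2\le\Psi(y)-\Psi^\circ$. Also $\|d\|\le2\Lambda\|y-\tilde y\|$. Hence

$$
\mathbb E\|d\|^2\le8\Lambda\cdot\frac1{288\Lambda^2}\cdot\frac\Lambda2\|\bar y-y^\circ\|^2=\frac{\|\bar y-y^\circ\|^2}{72}.
$$

By Markov's inequality, $6\|d\|\le\|\bar y-y^\circ\|$ with probability at least $1/2$. Moreover $d\in\partial\Psi(\tilde y)$, so $\|\tilde y-y^\circ\|\le\|d\|$. On this event,

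$$
\|v\|\ge\|\bar y-\tilde y+d\|\ge\|\bar y-y^\circ\|-2\|d\|\ge4\|d\|. \qquad\blacksquare
$$

The next proposition collects the properties of one epoch. We call an iteration *short* if $\gamma<1$.

**Proposition 3.3.** *The following statements hold in epoch $j$.*

*a) After every update in step 4, $W\ge U_j(\theta)\ge0$.*

*b) The epoch contains at most $4\kappa$ short iterations.*

*c) Every iteration has $\Lambda\le7p$.*

*d) After every update in step 4, and for every $z$,*

$$
\langle\theta,z\rangle\le\frac{E_j}{8}\left(\frac{\|x\|}{R(\varepsilon_j)}+\frac{\|s(y)\|_{[k]}}{S(\varepsilon_j)}\right). \tag{3.2}
$$

*Proof.* We drop the index $j$.

a) The Hessian of $u\mapsto\cosh\|u\|$ is at most $(\cosh\|u\|)I$, and $E/B^2=\kappa/\tau$. Since $\gamma\|b_i\|\le B$, the quantity $\cosh(\|\theta_i\|/B)$ grows by a factor less than 3 along the segment from $\theta$ to $\theta-\gamma v$. On that segment the Hessian of $U$ in block $i$ is therefore at most $(\omega_i/\tau)I$. Thus

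$$
U(\theta-\gamma v)-U(\theta)\le-\gamma\langle v,\bar z\rangle+\tfrac12\gamma^2\|v\|_*^2 .
$$

By (3.1), $W$ changes by at least $-\gamma\langle v,\bar z\rangle+\frac34\gamma\|v\|_*^2$. Both $W$ and $U(\theta)$ start the epoch at zero, and $\gamma\le1$. Hence

$$
W\ge U(\theta)+\tfrac14\sum\gamma\|v\|_*^2, \tag{3.3}
$$

where the sum runs over the iterations of the epoch so far.

b) If $\gamma=B/\|b_i\|<1$, then $\gamma\|v\|_*^2\ge\gamma\|b_i\|^2/\tau\ge B^2/\tau=E/\kappa$. If $\gamma=\sqrt E/\|v\|_*<1$, then $\gamma\|v\|_*^2\ge E$. By (3.3), $4\kappa$ short iterations force $W\ge E$, which ends the epoch.

c) At the start of an iteration, $U(\theta)\le W<E$. This gives $\frac1p\sum_i\cosh(\|\theta_i\|/B)<2$, and so $\Lambda\le p+6\kappa\le7p$.

d) At the start of an iteration, $U(\theta)<E$ also gives

$$
\|\theta_0\|\le\sqrt2\,E/\rho,\qquad\Big(\sum_{i\ge1}\|\theta_i\|^2\Big)^{1/2}\le\sqrt2\,\rho,\qquad\max_{i\ge1}\|\theta_i\|\le B\log(2p+2).
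$$

By the choice of $\gamma$, the update increases these three quantities by at most $E/\rho$, $\rho$ and $B$, respectively.

Let $s=s(y)$. By (1.2), the $\kappa$ largest entries of $s$ sum to at most $\sqrt\kappa\,\|s\|_{[k]}$. Also $s_{(i)}\le\|s\|_{[k]}/\sqrt i$ for $i>\kappa$, so the remaining entries have Euclidean norm at most $\sqrt{\log p}\,\|s\|_{[k]}$. Treating the two groups separately,

$$
\sum_{i\ge1}\|\theta_i\|s_i\le\big(1+\log(2p+2)+3\sqrt{\log p}\big)\rho\|s\|_{[k]}\le3\Gamma\rho\|s\|_{[k]}.
$$

Therefore $\langle\theta,z\rangle\le3E\|x\|/\rho+3\Gamma\rho\|s\|_{[k]}$, which is (3.2). ∎

For $\varepsilon\ge\delta$ define

$$
Z(\varepsilon)=\{z\in Z:\ \|x\|\le R(\varepsilon),\ \|s(y)\|_{[k]}\le S(\varepsilon)\}.
$$

These sets are nested, and $\varepsilon=R(\varepsilon)S(\varepsilon)/k$. The main theorem says that one output attains this product bound on all of them.

**Theorem 3.4.** *Assume (2.2), and suppose that a saddle point $z^*$ lies in $Z(\varepsilon^*)$ for some $\varepsilon^*\ge\delta$. Then Algorithm 1 stops after*

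$$
O\big(pk\log^2(2p)\,\log(2\varepsilon^*/\delta)\big)
$$

*calls in expectation. With probability one, its output satisfies*

$$
Q(\hat z,z)\le\varepsilon\qquad\text{for all }\varepsilon\ge\delta\text{ and all }z\in Z(\varepsilon).
$$

*Proof.* Consider the end of any iteration, and let $M$ be the current epoch index. Let $\theta^j$ and $W^j$ be the values reached in epoch $j$ before any reset. Then $W^j\ge E_j$ for $j<M$, and $W^M\ge0$. Hence $\sum_jW^j\ge E_M-E_0$.

Fix $h\ge0$ and $z\in Z(\varepsilon_h)$.

* For $j\ge h$, (3.2) gives $\langle\theta^j,z\rangle\le E_j/4$.
* For $j<h$, the ratios $R(\varepsilon_h)/R(\varepsilon_j)$ and $S(\varepsilon_h)/S(\varepsilon_j)$ are at least 1 and have product $E_h/E_j$. Each is therefore at most $E_h/E_j$, and (3.2) gives $\langle\theta^j,z\rangle\le E_h/4$.

Using (2.1) and $\sum_{j=1}^ME_j=2(E_M-E_0)$, we obtain

$$
\sum\gamma\,Q(\tilde z,z)\le\sum_{j=0}^M\big(\langle\theta^j,z\rangle-W^j\big)\le\frac{(M+1)E_h}{4}-\frac{E_M-E_0}{2}. \tag{3.4}
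$$

Given $\varepsilon\ge\delta$, choose $h$ with $\varepsilon\le\varepsilon_h<2\varepsilon$. The right side of (3.4) is then at most $288\,\Gamma k(M+1)\varepsilon$, which at termination is at most $H\varepsilon$. Since $Q(\cdot,z)$ is convex, $Q(\hat z,z)\le\varepsilon$.

To bound the work, apply (3.4) with $z=z^*$ and $h=\lceil\log_2(\varepsilon^*/\delta)\rceil$. The left side is nonnegative, so $2(2^M-1)/(M+1)\le2^h$. For $M\ge2$ we have $2(2^M-1)/(M+1)\ge2^{M/2}$. Thus $M\le2h+1$ throughout the run.

The stopping rule allows at most $288\,\Gamma k(2h+2)+1$ iterations with $\gamma=1$. Proposition 3.3(b) allows at most $4k(2h+2)$ short iterations. By Lemma 3.2 and Proposition 3.3(c), each iteration costs $O(p\log(2p))$ calls in conditional expectation. ∎

Every target satisfying (1.3) can be met by a suitable choice of $R$.

**Corollary 3.5.** *Let $e$ be a target with $k=k(e)<\infty$, and let $\delta=e(0,0)$. There is a function $R$, depending only on $e$, with the following property. On every instance that has a saddle point $z^*$ with $e(z^*)<\infty$, Algorithm 1 makes $O(pk\log^2(2p)\log(2e(z^*)/\delta))$ calls in expectation, and its output satisfies $Q(\hat z,z)\le e(z)$ for all $z\in Z$.*

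*Proof.* For $\varepsilon\ge\delta$ let

$$
\bar r(\varepsilon)=\sup\{r:e(r,0)\le\varepsilon\},\qquad \bar s(\varepsilon)=\sup\{\|s\|_{[k]}:e(0,s)\le\varepsilon\}.
$$

Both are positive for large $\varepsilon$, because $e$ is finite near the origin. By (1.3), both are then finite, and $\bar r(\varepsilon')\bar s(\varepsilon)\le k\max\{\varepsilon,\varepsilon'\}$. Define

$$
R(\varepsilon)=\sup_{\varepsilon'\ge\delta}\ \bar r(\varepsilon')\min\{1,\varepsilon/\varepsilon'\}.
$$

Then $R$ is positive and nondecreasing, $R(\varepsilon)/\varepsilon$ is nonincreasing, and $R(\varepsilon)\bar s(\varepsilon)\le k\varepsilon$. So $R$ is finite and satisfies (2.2), with $R\ge\bar r$ and $S\ge\bar s$. By the monotonicity of $e$, every $z\in Z$ with $e(z)<\infty$ lies in $Z(e(z))$. Now apply Theorem 3.4. ∎

We record three explicit choices of $R$. Part (b) concerns the multi-block ADMM problem.

**Corollary 3.6.** *Suppose that (1.1) has a saddle point $z^*$, and let $s^*=s(y^*)$.*

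*a) Consider $\min\{G(x):A_ix\in K_i\text{ for all }i\}$, so that $J_i$ is the support function of the closed convex set $K_i$. If $\|x^*\|\le R_0$ and $R(\varepsilon)\equiv R_0$, then $G(\hat x)\le G(x^*)+\delta$. Moreover, for every $w\le p$, the average of the $w$ largest violations $\operatorname{dist}(A_i\hat x,K_i)$ is at most $R_0/(k\sqrt{\max\{w,\kappa\}})$.*

*b) Consider $\min\{J(y):A^Ty=c\}$, so that $G(x)=-\langle c,x\rangle$. If $\|s^*\|_{[k]}\le S_0$ and $R(\varepsilon)=k\varepsilon/S_0$, then $J(\hat y)\le J(y^*)+\delta$ and $\|A^T\hat y-c\|\le S_0/k$.*

*c) If $G$ is $\mu$-strongly convex and $R(\varepsilon)=\sqrt{8\varepsilon/\mu}$, then*

$$
\|\hat x-x^*\|\le\max\Big\{\sqrt{2\delta/\mu},\ \ \tfrac12\|x^*\|,\ \ \frac{4\|s^*\|_{[k]}}{\mu k}\Big\}.
$$

*Proof.* a) Let $I$ index the $w$ largest violations, and let $t\ge0$. For each violated $i\in I$, let $y_i$ have norm $t$ and point from the projection of $A_i\hat x$ on $K_i$ toward $A_i\hat x$. Set the other blocks to zero. Theorem 3.4 at $(x^*,y)$ gives

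$$
G(\hat x)-G(x^*)+t\sum_{i\in I}\operatorname{dist}(A_i\hat x,K_i)\le\max\Big\{\delta,\ \frac{tR_0w}{k\sqrt{\max\{w,\kappa\}}}\Big\}.
$$

Take $t=0$, and then let $t\to\infty$.

b) Theorem 3.4 at $(x,y^*)$ gives

$$
J(\hat y)-J(y^*)-\langle x,A^T\hat y-c\rangle\le\max\{\delta,S_0\|x\|/k\}.
$$

Take $x=0$, and then let $x$ tend to infinity in the direction $c-A^T\hat y$.

c) We have $z^*\in Z(\varepsilon)$ for $\varepsilon=\max\{\delta,\ \mu\|x^*\|^2/8,\ 8\|s^*\|_{[k]}^2/(\mu k^2)\}$. Also $Q(\hat z,z^*)\ge\frac\mu2\|\hat x-x^*\|^2$. ∎

Parts (a) and (b) need no estimate of the Lagrange multipliers, whose size affects only the logarithm in the number of calls. In part (c), each restart from $(\hat x,0)$ halves the middle term.

## 4. Lower complexity bounds

In this section a *method* is any randomized algorithm, defined in all dimensions, that knows $G$ and $A$ and learns about $J$ only through calls. A call may also return the value of $J_i$ at the minimizer. Computation is unrestricted, and the output lies in $Z$.

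Call a saddle point $z^*$ *admissible* if $e(z^*)<\infty$. We consider two requirements.

* A method *meets* $e$ if, on every instance with an admissible saddle point, with probability at least $2/3$ it achieves $Q(\hat z,z)\le e(z)$ for all $z\in Z$.
* It *meets $e$ at the solution* if, for every instance and every admissible saddle point $z^*$, it achieves $Q(\hat z,z^*)\le e(z^*)$ with probability at least $2/3$.

The second requirement is weaker, and it involves only the true distances to a solution.

**Theorem 4.1.** *Let $p\ge2$ and let $e$ be a target. Suppose that a method makes at most $N$ calls in expectation on every instance with an admissible saddle point. Suppose also that either*

*(i) it meets $e$, or*

*(ii) it meets $e$ at the solution, and $e(0,\cdot)$ is quasiconvex.*

*Then, for an absolute constant $C$,*

$$
k(e)\le C\sqrt{\log p}\,\big(N/p+\log p\big).
$$

Let $N(e)$ be the least worst-case expected number of calls needed to meet $e$, and let $\Delta$ be the supremum of the finite values of $e$. Theorem 4.1 and Corollary 3.5 together give

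$$
\frac{p\,k(e)}{C\sqrt{\log p}}-p\log p\ \le\ N(e)\ \le\ C'\,p\,k(e)\,\log^2p\,\log\frac{2\Delta}{e(0,0)}. \tag{4.1}
$$

If $\Delta=\infty$, the instance-dependent bound of Corollary 3.5 replaces the right side.

The proof uses two instances that a method cannot tell apart. In the first, the dual starting point is optimal. In the second, the primal starting point is almost optimal.

Fix $r>0$ and $s\ne0$ with $e(r,0)$ and $e(0,s)$ finite. Put

$$
\ell=\lceil240N/p+8\log(100p)\rceil+1,\qquad\beta=6+2\log_2(100p).
$$

Choose $w$ attaining the maximum in $\|s\|_{[\ell]}$, and let $\bar s$ be the mean of the $w$ largest entries of $s$. Define

$$
n=\max\{1,\lfloor w/\ell\rfloor\},\quad t=\frac r{\sqrt{n\ell}},\quad h=\frac{\beta n\ell}{w},\quad E=\frac{\bar s\,nt}{16\sqrt h}=\frac{r\|s\|_{[\ell]}}{16\,\ell\sqrt\beta}. \tag{4.2}
$$

Fix a tolerance $0<\eta\le t/(4\ell)$ and a large dimension $m$. For $g=1,\dots,n$ take vectors $v_{g,0},\dots,v_{g,\ell-1}\in\mathbb R^m$, all orthonormal. The vectors $v_{g,0}$ are fixed, and the others form a uniformly random frame orthogonal to them. Put $v_{g,\ell}=0$.

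For $1\le l\le\ell$, *link* $(g,l)$ is the inequality

$$
\langle v_{g,l-1}-v_{g,l},\,x\rangle\le\eta .
$$

Assign each link to an independent, uniformly random block, called its *owner*. At most $w$ blocks own links: if $w\ge\ell$ then $n\ell\le w$, and otherwise $w=p$.

Let $X$ be the ball of radius $r$, let $A_i=I$, and on $X$ define

$$
G(x)=E\big(1-u(x)/t\big)^2,\qquad u(x)=\frac1n\sum_g\langle v_{g,0},x\rangle .
$$

Let $J_i$ be the support function of a set $K_i$, defined in one of two ways.

* In the *pinned* instance, $K_i$ consists of the points of $X$ that satisfy all links owned by $i$.
* In the *free* instance, $K_i$ is defined in the same way, but the last links $(g,\ell)$ are omitted.

By Moreau's identity, the answer to a call is determined by one projection onto $K_i$.

**Lemma 4.2.** *If $m$ is large enough, the following statements hold together with probability at least $0.97$.*

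*a) No block owns more t" $h$ links.*

*b) When run with the same random seed, the method receives the same answers on both instances during its first $20N$ calls.*

*c) If it stops within these calls, then $|\langle v_{g,\ell-1},\hat x\rangle|\le\eta/2$ for all $g$.*

*Proof.* Since $n\ell\ge w/2$, we have $h\ge6n\ell/p+\log_2(100p)$. By the Chernoff bound, a given block owns at least $h$ links with probability at most $2^{-h}$. So (a) fails with probability at most $0.01$.

Next consider an idealized oracle that keeps counters $j_g$, initially zero. On a call to block $i$, it first increments each $j_g$ for as long as $i$ owns link $(g,j_g+1)$. Links and vectors with index $l\le j_g$ are called *revealed*. The oracle then projects onto the set of points of $X$ satisfying the revealed links owned by $i$. We halt this run after $20N$ calls, or as soon as some $j_g$ reaches $\ell-1$.

At the moment $j_g$ takes a new value, the owner of the next link is uniform and independent of the past. With conditional probability at least $1/2$, the next increment therefore requires at least $\lfloor p/2\rfloor\ge p/3$ further calls.

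To reach $\ell-1$ within $20N$ calls, fewer than $(\ell-1)/4$ of the increments can take this long. By the Azuma–Hoeffding inequality and a union bound, this happens for some $g$ with probability at most $ne^{-(\ell-1)/8}\le0.01$.

Given the history of the idealized run, each unrevealed vector $v$ is uniform on the unit sphere of a subspace of dimension at least $m-n\ell$. Any projection or output $x$ produced at that time lies in $X$, so $\mathbb E\langle v,x\rangle^2\le r^2/(m-n\ell)$. For large $m$, with probability at least $0.99$, all these inner products have absolute value at most $\eta/2$.

Suppose that no counter reaches $\ell-1$ and that all these inner products are small. When block $i$ is called, each unrevealed link that it owns has $l\ge j_g+2$. Such a link involves only unrevealed vectors and possibly $v_{g,\ell}=0$, so the idealized projection satisfies it. That projection is therefore also the projection onto $K_i$, in both instances. This proves (b). Since $v_{g,\ell-1}$ is never revealed, (c) follows as well. ∎

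*Proof of Theorem 4.1.* In the free instance, the point $x^F=t\sum_g\sum_{l=0}^{\ell-1}v_{g,l}$ has norm $r$, belongs to every $K_i$, and minimizes $G$. So $z^F=(x^F,0)$ is an admissible saddle point, and

$$
Q(\hat z,z^F)\ge G(\hat x)=E\big(1-u(\hat x)/t\big)^2. \tag{4.3}
$$

By Markov's inequality, the method stops on this instance within $20N$ calls with probability at least $0.95$. We will show in both cases that

$$
\max\{e(r,0),\,e(0,s)\}\ge E/4. \tag{4.4}
$$

*Case (i).* With positive probability, the method succeeds on the free instance within $20N$ calls and the conclusions of Lemma 4.2 hold. Fix such an outcome.

If $u(\hat x)\le t/2$, then (4.3) gives $e(r,0)\ge E/4$. Otherwise, by Lemma 4.2(c),

$$
\sum_g\sum_{l=1}^{\ell-1}\big(\langle v_{g,l-1}-v_{g,l},\hat x\rangle-\eta\big)\ge n\big(t/2-\ell\eta\big)\ge nt/4 .
$$

The sum of the normals of at most $h$ links has norm at most $2\sqrt h$. The terms owned by block $i$ therefore contribute at most $2\sqrt h\,d_i$, where $d_i=\operatorname{dist}(\hat x,K_i)$. Hence $\sum_id_i\ge nt/(8\sqrt h)$.

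At most $w$ of the $d_i$ are nonzero. Permute $s$ so that it is ordered in the same way as $d$. Chebyshev's sum inequality and (4.2) give

$$
\sum_is_id_i\ge\bar s\sum_id_i\ge2E.
$$

Choose $y_i$ with $\|y_i\|\le s_i$ and $\langle\hat x,y_i\rangle-J_i(y_i)=s_id_i$. Since $G\ge0$, $J\ge0$ and $G(0)=E$, we get

$$
e(0,s)\ge Q(\hat z,(0,y))\ge2E-E=E .
$$

*Case (ii).* In the pinned instance, let $x^P=\eta\sum_g\sum_{l=0}^{\ell-1}(\ell-l)v_{g,l}$. This point lies in $X$ and satisfies every link with equality. Put

$$
c=\frac{2E}{nt}\Big(1-\frac{\ell\eta}{t}\Big),\qquad y_i^P=c\sum_{(g,l)\text{ owned by }i}(v_{g,l-1}-v_{g,l}).
$$

Then $y_i^P$ is normal to $K_i$ at $x^P$, and $\sum_iy_i^P=c\sum_gv_{g,0}=-\nabla G(x^P)$. So $z^P=(x^P,y^P)$ is a saddle point, and

$$
Q(\hat z,z^P)\ge L(\hat x,y^P)-L(x^P,y^P)=E\big(u(\hat x)-\ell\eta\big)^2/t^2. \tag{4.5}
$$

If Lemma 4.2(a) holds, then $\|y_i^P\|\le2c\sqrt h\le\bar s$, and at most $w$ blocks of $y^P$ are nonzero. Let $\mathbf 1_w$ denote the vector with $w$ ones followed by zeros. Then

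$$
e(z^P)\le e(r\ell\eta/t,\ \bar s\mathbf 1_w).
$$

As $\eta\downarrow0$, the right side tends to $e(0,\bar s\mathbf 1_w)$. This limit is at most $e(0,s)$. To see this, delete all but the $w$ largest entries of $s$, average over their permutations, and use monotonicity, symmetry and quasiconvexity. In particular, $z^P$ is admissible for small $\eta$ whenever Lemma 4.2(a) holds.

With probability at least $1-0.03-0.05-2/3>0$, the conclusions of Lemma 4.2 hold and the method succeeds on both instances with the same output. For any value of $u(\hat x)$, one of the right sides of (4.3) and (4.5) is at least $\frac E4(1-\ell\eta/t)^2$. Letting $\eta\downarrow0$ proves (4.4).

Finally, let $k=\lceil64\sqrt\beta\,\rceil\ell$. Since $\|s\|_{[k]}\le\|s\|_{[\ell]}$, relations (4.2) and (4.4) give (1.3) for the chosen pair $(r,s)$. For the pairs we excluded, (1.3) is trivial. As $k$ does not depend on $(r,s)$, we conclude that $k(e)\le k$. ∎

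We can now compute the cost of not knowing the distances.

**Corollary 4.3.** *Let $p\ge2$, let $k\ge1$, and let $\mathcal P$ be a finite nonempty set of pairs $(R,S)$ of positive numbers. Define*

$$
e(r,s)=\min\{RS/k:\ (R,S)\in\mathcal P,\ r\le R,\ \|s\|_2\le S\},
$$

*with $\min\emptyset=\infty$. Then $k(e)=\lceil k\Pi\rceil$, where*

$$
\Pi=\max_{(R,S),(R',S')\in\mathcal P}\ \min\{R/R',\ S'/S\}.
$$

*The bounds (4.1) hold for this target, even if it need only be met at the solution.*

*Proof.* Suppose that $e(r,0)$ and $e(0,s)$ are finite, and are attained at $(R,S)$ and $(R',S')$, respectively. Then

$$
r\|s\|_{[k']}\le RS'\le\Pi\max\{RS,R'S'\}\qquad\text{for every }k'.
$$

So (1.3) holds with $\lceil k\Pi\rceil$ in place of $k$.

Conversely, take two pairs attaining $\Pi$, and put $r=R$ and $s=(S'/\sqrt p)\mathbf 1_p$. Then $\|s\|_{[k']}=S'$ for every $k'$, so (1.3) with $k'$ requires $k'\ge k\Pi$.

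The function $e(0,\cdot)$ is quasiconvex, so Theorem 4.1(ii) applies. ∎

We have $\Pi=1$ exactly when $\mathcal P$ is totally ordered coordinatewise. For $\mathcal P=\{(1,K),(K,1)\}$ with $K\ge1$, we have $\Pi=K$. The same factor is achieved by tuning for the single pair $(K,K)$, so here learning the ratio can save at most logarithmic factors.

Running both tuned methods does produce two candidates, one of which is accurate. The expense lies in deciding which one. The hard instances have $A_i=I$, so the conclusion applies to consensus ADMM and to primal-dual hybrid gradient methods under any rule for choosing scalar penalties or stepsizes.

The last corollary compares adaptive sampling with sampling fixed in advance. A method has *oblivious sampling* if it makes $N$ calls whose block indices are drawn before the run, independently of the instance. Its query points and stepsizes may still be adaptive.

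**Corollary 4.4.** *Let $p\ge2$, $1\le q\le2$ and $K=RS/\varepsilon$. Let $e(r,s)=\varepsilon$ if $r\le R$ and $\|s\|_q\le S$, and let $e(r,s)=\infty$ otherwise.*

*a) The bounds (4.1) hold with*

$$
k(e)=\Big\lceil\max\big\{K^{2q/(q+2)},\ Kp^{1/2-1/q}\big\}\Big\rceil .
$$

*b) A method with oblivious sampling that meets $e$ at the solution has*

$$
N\ge\frac{pK}{C\sqrt{2\log p}}-p\log p .
$$

*Proof.* a) The maximum of $\|s\|_{[k]}$ over $\|s\|_q\le S$ is $S\min\{k,p\}^{1/2-1/q}$. So (1.3) is equivalent to $k\min\{k,p\}^{1/q-1/2}\ge K$.

b) Some two blocks receive at most $2N/p$ calls in expectation between them. Set $Y_i=\{0\}$ for all other blocks. This gives a two-block method that meets the corresponding target at the solution. By part (a), that target has $k(e)\ge K/\sqrt2$. Theorem 4.1 with two blocks gives the claim. ∎

For example, take $q=1$ and $K=p^{3/2}$. Up to logarithmic factors, adaptive sampling needs $p^2$ calls, while oblivious sampling needs $p^{5/2}$.

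## 5. Conclusions

For targets that are symmetric in the dual blocks, the single inequality (1.3) determines what randomized primal-dual methods can guarantee without knowing the distances to a saddle point, up to the logarithmic factors and the additive term in (4.1). A bound on either distance removes the need to know the other. Uncertainty about their ratio has a polynomial cost in the worst case. Adaptive sampling gives a polynomial gain for dual solutions bounded in a block $\ell_q$ norm with $q<2$.

Several cases remain open. The lower bound uses high dimension and Euclidean proximal subproblems. We have not treated targets that distinguish between blocks. For targets that are not quasiconvex, we have not determined the complexity of meeting them only at the solution.
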